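# A Dichotomy for Reinforcement Learning with Generalized Linear Value Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which smooth link functions permit sample-efficient reinforcement learning when $Q^\star$ and $V^\star$ are generalized linear and nothing is assumed about Bellman backups. Polynomially many episodes suffice if and only if the link is a polynomial, and the lower bound needs only two actions. For the logistic link, the sample complexity in dimension $d$ and at accuracy $\varepsilon$ is $d^{\Theta(\log(1/\varepsilon))}$ over a wide range of parameters. For one smooth link with slopes in $[1/8,1/2]$, it is exponential. If the agent may reset to states it has visited, polynomially many samples suffice for every link with slope bounded away from zero and bounded second derivative. The last condition cannot be dropped: a leaky ReLU link is exponentially hard even with a generative model.

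## 1 Introduction

This paper concerns episodic reinforcement learning in large state spaces, where values must be approximated by a parametric model. A central question is how much of the theory for linear models survives when the model becomes nonlinear. Generalized linear models (GLMs), which pass a linear function through a known monotone link, are the first test.

So far they have passed it. In bandits (Filippi et al., 2010) and in deterministic systems (Wen and Van Roy, 2013), a regular link costs only factors that depend on its slopes. Wang et al. (2019) reached the same conclusion for stochastic MDPs. They proved an $\tilde O(H\sqrt{d^3T})$ regret bound for every regular link under *optimistic closure*, which requires the Bellman backup of every upper confidence bound to be a GLM. They noted that this condition is strong and asked which weaker assumptions still allow efficient learning.

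For linear models, closure can be removed altogether. A linear $Q^\star$ is not enough (Weisz et al., 2021a), but if $V^\star$ is linear too, then polynomially many episodes suffice whatever the dynamics (Du et al., 2021). One would expect this guarantee to extend to GLMs as the others did.

We show that it extends to no smooth link other than the polynomials, which are linear models in tensor features. In particular, it fails for the logistic link. We then show that a simulator restores the guarantee for all the links considered by Wang et al. (2019).

| Link | Online | With resets |
|---|---|---|
| Polynomial | polynomial | polynomial |
| Logistic | quasi-polynomial, tight | polynomial |
| Any smooth non-polynomial | superpolynomial, sometimes exponential | polynomial |
| A leaky ReLU | exponential | exponential |

All bounds concern sample complexity, and the lower bounds are unconditional.

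## 2 Preliminaries

An episodic MDP has horizon $H$, state space $\mathcal S$, finite action set $\mathcal A$ and initial distribution $\mu$. Each state determines its time step, so we omit the step from value functions. Rewards are nonnegative, and their sum over an episode is at most $1$. We write $V^\pi$ for the expected return of a policy and $V^\star=\max_\pi V^\pi$. A policy is $\varepsilon$-optimal if $V^\pi\ge V^\star-\varepsilon$.

### 2.1 Value functions and function approximation

Let $Q^\star(s,a)$ and $V^\star(s)=\max_aQ^\star(s,a)$ be the optimal value functions, and let $\mathbb B_d$ be the Euclidean unit ball. The agent knows a link $f:[-1,1]\to[-1,1]$ and feature maps $\phi:\mathcal S\times\mathcal A\to\mathbb B_d$ and $\psi:\mathcal S\to\mathbb B_d$. We use the regularity condition of Wang et al. (2019), stated for increasing links. Decreasing links are handled by negating the features.

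**Assumption 1.** There are constants $0<\kappa\le K$ and $M$ such that $\kappa\le f'\le K$ and $|f''|\le M$ on $[-1,1]$.

Since values lie in $[0,1]$, only the interval $I_f=f^{-1}([0,1])$ matters. We write $\sigma(z)=1/(1+e^{-z})$ for the logistic link.

### 2.2 Expressivity assumption: joint realizability

**Assumption 2 (Joint realizability).** For each step $h$ there are $\theta_h,\theta_h'\in\mathbb B_d$ such that, for all states $s$ at that step and all $a$,
$$Q^\star(s,a)=f(\langle\phi(s,a),\theta_h\rangle),\qquad V^\star(s)=f(\langle\psi(s),\theta'_h\rangle).$$

Let $N_f(d,H,\varepsilon)$ be the least $n$ with the following property. For every choice of spaces and features, some agent uses $n$ episodes and, in every MDP satisfying Assumption 2, returns an $\varepsilon$-optimal policy with probability at least $2/3$. Let $N_f^{\rm bin}\le N_f$ be the same quantity restricted to $|\mathcal A|=2$.

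An agent *with resets* may also restart from any state it has seen. An agent with a *generative model* may sample a transition from any state-action pair. In these two models we count transitions.

### 2.3 Related work

Closure assumptions have been relaxed considerably since Jin et al. (2020) and Wang et al. (2019). Bellman completeness suffices statistically for linear classes (Zanette et al., 2020) and for classes of bounded eluder dimension (Jin et al., 2021). The latter include GLMs (Russo and Van Roy, 2013). Polynomial-time algorithms for the linear case are due to Golowich and Moitra (2024) and Fan (2026).

Without closure, a linear $Q^\star$ can require exponentially many samples (Weisz et al., 2021a; Wang et al., 2021; Weisz et al., 2022). These constructions use a growing number of actions, and $V^\star$ is not linear in them. We borrow their nearly orthogonal hypotheses and their geometric decay of information. The device of spelling out a guess one bit at a time comes from Weisz et al. (2022); see also Kane et al. (2022).

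The closest work is that of Du et al. (2021), who prove Assumption 2 sufficient for the identity link and give a kernel version. Our online upper bounds follow their method and that of Jiang et al. (2017), and we include a short proof for completeness. The new results are the lower bounds and the guarantee with resets.

Resets are known to help with a linear $V^\star$ and few actions (Weisz et al., 2021b), with a linear $Q^\star$ and a gap (Li et al., 2021), and under coverability (Mhammedi et al., 2024). We need none of these conditions. Our algorithm combines recursive search, as in Krishnamurthy et al. (2016) and Mhammedi et al. (2024), with core sets, as in Yin et al. (2022).

## 3 On joint realizability

Assumption 2 constrains only the optimal values. It is not formally weaker than optimistic closure, which does not supply the map $\psi$. It is stronger than realizability of $Q^\star$, so our lower bounds also apply in that setting.

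The following recipe produces all of our hard instances. It uses only that $f$ is strictly increasing.

Fix a finite set $\mathcal C$ of hypotheses and unit vectors $\mathbf e(c)\in\mathbb R^{d-1}$ for $c\in\mathcal C$. For $g:\mathcal C\to\mathbb R$, put
$$\|g\|_{\mathbf e}=\inf\{\|u\|_2: g=\langle u,\mathbf e(\cdot)\rangle\}.$$
Fix $\beta_-<\beta_+$ in $I_f\cap(-1,1)$ and let $\beta=\max|\beta_\pm|$. A *label* is a function $z=b+g$ on $\mathcal C$ with $b\in[\beta_-,\beta_+]$ and $\|g\|_{\mathbf e}\le1-\beta$.

**Definition 1.** A *design* is a finite layered state space with one initial state, together with labels $z_s,z_{s,a}$ that satisfy $z_s=\max_az_{s,a}$ pointwise.

There are two absorbing states $\oplus,\ominus$, copied across steps, with constant labels $\beta_+,\beta_-$. They are the only states at step $H$, where they pay $f(\beta_+)$ and $f(\beta_-)$. There are no other rewards.

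Every pair $(s,a)$ at a non-absorbing state is of one of two kinds.

- A *deterministic* pair leads to a state with the same label.
- A *splitting* pair has successors $s_l$ with weights $w_l\ge0$, of total $w\le1$, and a reference probability $p_0\in[0,1-w]$. For every $c\in\mathcal C$ we require
$$p_c:=\frac{f(z_{s,a}(c))-\sum_lw_lf(z_{s_l}(c))-(1-w)f(\beta_-)}{f(\beta_+)-f(\beta_-)}\in[0,1-w].\tag{1}$$

In the MDP $\mathcal M_c$, a splitting pair leads to $s_l$ with probability $w_l$, to $\oplus$ with probability $p_c$, and to $\ominus$ otherwise. The reference MDP $\mathcal M_0$ uses $p_0$ in place of $p_c$.

**Proposition 1.** Every $\mathcal M_c$ satisfies Assumption 2 in dimension $d$, with features that do not depend on $c$.

*Proof.* By (1) and the monotonicity of $f$, the functions $f(z_{s,a}(c))$ and $f(z_s(c))$ solve the Bellman optimality equations. A label $b+\langle u,\mathbf e(c)\rangle$ is the inner product of the feature $(b/\sqrt\beta,\,u/\sqrt{1-\beta})$ with the parameter $(\sqrt\beta,\,\sqrt{1-\beta}\,\mathbf e(c))$. Both vectors lie in $\mathbb B_d$. ∎

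The *leak* of a splitting pair is $\mathbb E_c|p_c-p_0|$, where $c$ is uniform on $\mathcal C$.

**Proposition 2.** Suppose that the initial label is a constant $b_0$. Suppose also that, on every path, the first splitting pair satisfies $f(z_{s,a}(c))\le f(b_0)-2\varepsilon$ for all but a $1/6$ fraction of $c$.

If under every policy the expected total leak of an episode of $\mathcal M_0$ is at most $\tau$, then finding an $\varepsilon$-optimal policy with probability $2/3$ in every $\mathcal M_c$ requires at least $1/(3\tau)$ episodes. If every splitting pair has leak at most $\tau$, the same bound holds for queries to a generative model.

*Proof.* Fix a policy, possibly randomized. The law of its first splitting pair does not depend on $c$. To be $\varepsilon$-optimal in $\mathcal M_c$, the policy must reach, with probability at least $1/2$, a first splitting pair for which $c$ is exceptional. By Markov's inequality, this holds for at most a third of the hypotheses.

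Now draw $c$ uniformly. Run the agent on $\mathcal M_0$ and $\mathcal M_c$ with the same internal randomness, coupling each transition maximally. Over $n$ episodes, or $n$ queries, the runs differ with probability at most $n\tau$. The run on $\mathcal M_0$ is independent of $c$, so the success probability is at most $1/3+n\tau$. ∎

## 4 Algorithm and main results

We first describe the algorithm that uses resets.

An *item* is the start symbol (level $0$), a state at step $h$ (level $2h-1$), or a pair at step $h$ (level $2h$). For an item $o$ of level $\ell\ge1$, let $\xi(o)$ be its feature vector. For $\vartheta\in\mathbb B_d^{2H}$, put $F_\vartheta(o)=f(\langle\xi(o),\vartheta_\ell\rangle)$, with $F_\vartheta(s_{H+1})=0$.

Let $\Theta_0$ consist of those $\vartheta$ for which $F_\vartheta$ takes values in $[0,1]$ and $F_\vartheta(s)=\max_aF_\vartheta(s,a)$ for all $s$. This set is known to the agent and contains the true parameter $\vartheta^\star$. Let $\pi_\vartheta$ be the greedy policy of $\vartheta$.

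A rollout of $\pi$ from $o$ starts at $o$ and follows $\pi$ from then on. Let $s_g$ be the first state at which $\pi$ is consulted: $s_1$ for the start symbol, $o$ itself if $o$ is a state, and the successor of $o$ if $o$ is a pair. Let $r^-$ be the reward collected in the rollout before $s_g$. Define
$$\mathrm{val}(\vartheta)=r^-+F_\vartheta(s_g),\qquad \mathrm{res}(\vartheta)=\sum_{h=g}^H\big[F_\vartheta(s_h,a_h)-r_h-F_\vartheta(s_{h+1})\big].$$
A hat denotes an average over $n$ rollouts. The law of $\mathrm{val}$ does not depend on $\pi$.

> **Algorithm 1** (parameters $\delta,\zeta,n$). Set $\Theta=\Theta_0$ and $\Lambda_\ell=\delta^2I$ for each level. Call an item of level $\ell$ *covered* if $\|\xi(o)\|_{\Lambda_\ell^{-1}}\le1$. Run Certify(start).
>
> **Certify($o$)**, for an item $o$ of level $\ell$:
> 1. Compute $\widehat{\mathrm{val}}$ from $n$ rollouts from $o$. Choose $\vartheta\in\Theta$ maximizing it.
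> 2. Compute $\widehat{\mathrm{res}}$ from $n$ fresh rollouts of $\pi_\vartheta$ from $o$.
> 3. If these rollouts contain an uncovered item of level greater than $\ell$, call Certify on one such item, then go to 1.
> 4. If $\widehat{\mathrm{res}}(\vartheta)>\delta/2$, remove from $\Theta$ every $\vartheta'$ with $|\widehat{\mathrm{res}}(\vartheta')|>\zeta$, then go to 1.
> 5. If $o$ is the start symbol, output $\pi_\vartheta$. Otherwise remove from $\Theta$ every $\vartheta'$ with $|F_{\vartheta'}(o)-\widehat{\mathrm{val}}(\vartheta)|>\delta$, add $\xi(o)\xi(o)^\top$ to $\Lambda_\ell$, and return.

### 4.1 Main results

**Theorem 1 (Dichotomy).** Let $f$ be infinitely differentiable and satisfy Assumption 1.

- (a) If $f$ agrees on $I_f$ with a polynomial of degree $k$, then $N_f(d,H,\varepsilon)\le\mathrm{poly}((d+1)^k,H,1/\varepsilon)$.
- (b) Otherwise, $N_f^{\rm bin}(d,\,d^3,\,1/d)$ grows faster than every power of $d$.

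By online-to-batch conversion, part (b) rules out every regret bound of the form $\mathrm{poly}(d,H)\,T^{1-c}$ with $c>0$. This is so even though both value classes have eluder dimension $\tilde O(dK^2/\kappa^2)$.

For the logistic link we obtain the order of the exponent.

**Theorem 2 (Logistic link).** There are absolute constants $c,C>0$ such that, whenever $d,H,1/\varepsilon\ge C$,
$$d^{\,c\min\{H,\ \log(1/\varepsilon),\ \log d\}}\ \le\ N_\sigma(d,H,\varepsilon)\ \le\ d^{\,C\log(H/\varepsilon)}.$$

Thus $N_\sigma=d^{\Theta(\log(1/\varepsilon))}$ when $\log(1/\varepsilon)\le H\le\mathrm{poly}(1/\varepsilon)$ and $1/\varepsilon\le\mathrm{poly}(d)$. Other links are much worse.

**Theorem 3 (Exponential lower bounds).** Let $\varepsilon_0=1/3200$, and let $d$ and $H$ be sufficiently large.

- (a) There is an infinitely differentiable link with $1/8\le f'\le1/2$ for which $N^{\rm bin}_f(d,H,\varepsilon_0)\ge\exp(\Omega(\min\{d,\sqrt H\}))$.
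- (b) For $f(z)=\frac12+\max\{z/8,z/2\}$, the same lower bound holds, with two actions, even given a generative model.

With resets, all regular links become tractable.

**Theorem 4 (Resets).** Under Assumptions 1 and 2, and for any number of actions, Algorithm 1 with suitable parameters returns an $\varepsilon$-optimal policy with probability at least $1-p$ after
$$\tilde O\Big(\frac{H^6d^3}{\varepsilon^2}+\frac{(1+M)^2H^9d^6}{\kappa^4}\Big)$$
transitions. Here $\tilde O$ hides logarithmic factors in all parameters, including $1/p$.

By Theorem 3(b), bounds on the slopes alone would not give such a guarantee.

## 5 Proof sketch

**Hiding a correct guess.** Let the hypotheses be nearly orthogonal unit vectors, and let $x=\langle v,c\rangle$ be the overlap between a guess $v$ and the truth $c$. Then $x=1$ for a correct guess, and $x$ is small otherwise. The action "guess $v$" has a label $b+\alpha x$, with $\alpha$ small. If its value were paid out immediately, the agent could estimate $x$ for incorrect guesses and recover $c$ by regression.

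Consider instead $y=x(1-x)$. This function is small for *every* hypothesis, the correct one included. Still, it determines $x$ whenever the guess is wrong:
$$x=G(y):=\tfrac12\big(1-\sqrt{1-4y}\big)=y+y^2+2y^3+\cdots\qquad(x\le\tfrac12).$$

**Using the nonlinearity.** A non-polynomial link generates every power of $y$, as in the universal approximation theorem of Leshno et al. (1993). So a mixture of states with labels depending on $y$ can reproduce $f(b+\alpha G(y))$, up to a constant, to any fixed order $J$. The mixture has total probability $O(\alpha)$, and a wrong guess leaks only the Taylor remainder. The new labels again vary little over the hypotheses, so the construction can be repeated in the same dimension. After $J$ rounds, almost no probability remains.

Mixture weights must be nonnegative, and Lemma 1 shows how to arrange this for every non-polynomial link.

**Two actions.** With two actions, a guess has to be spelled out, and the labels must remain low-dimensional however inconsistently the agent answers. We take the hypotheses to be matrices over a finite field and let $x$ be the acceptance probability of the equality test of Freivalds (1977). The smallness of $y$ can then be certified on two-dimensional subspaces. Lemmas 2 and 3 turn such local certificates into binary decision trees.

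**Why resets help.** For the identity link, the average Bellman residual is linear in the parameter, so only $\tilde O(Hd)$ elimination steps can occur. For other links it is not linear. Algorithm 1 therefore measures residuals only on items where all surviving parameters already agree to within $\tilde O(\delta\sqrt d/\kappa)$. There the link differs from its tangent by a term of order $\delta^2$, while the residual to be detected has order $\delta$. For inverse-polynomial $\delta$, the linear argument applies again.

## 6 Discussion

Under optimistic closure, a regular link affects sample complexity only through $\kappa$, $K$ and $M$. Under joint realizability the same is true with resets. In online learning it is false: the shape of the link decides whether polynomial sample complexity is possible.

Several questions remain. Our upper bounds are statistical, and we do not claim that the optimization over $\Theta$ is efficient. Theorem 1 does not classify links that are only finitely differentiable. The lower bound in Theorem 2 uses many actions, and the exact logistic rate with two actions is undetermined.

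## Appendix A. Proof of Theorem 1(b)

Fix an integer $r$ large enough that $J:=r^4<\mathrm{lcm}(1,\dots,r)$. Every large $r$ qualifies: the largest powers of $2,3,5,7,11$ not exceeding $r$ have product at least $r^5/2310$.

Put $m=r^2$ and $W=2r$. Let $q$ be a sufficiently large power of two, and let $D=q^{2mW}=q^{4r^3}$. In this appendix, implied constants depend only on $f$ and $r$.

### A.1 Nonnegative mixtures generate all powers

Since $f$ is not a polynomial on $I_f$, for each $1\le k\le J$ there is a point $b_k$ in the interior of $I_f$ with $f^{(k)}(b_k)\ne0$. Let $B=\{b_1,\dots,b_J\}$, and choose $\beta_\pm$ in the interior of $I_f$ with $B\subset(\beta_-,\beta_+)$.

Set $\lambda=(1-\beta)/(2^{r+1}\sqrt{W+1})$. Let $\mathcal P$ be the set of polynomials $P$ of degree at most $r$ with $P(0)=0$ and coefficient $\ell_1$-norm at most $\lambda$.

**Lemma 1.** For each $1\le j\le J$ and each sign, there are finitely many $w_l\ge0$, $b^{(l)}\in B$ and $P_l\in\mathcal P$ such that, as $y\to0$,
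$$\sum_lw_l\big[f(b^{(l)}+P_l(y))-f(b^{(l)})\big]=\pm y^j+O(|y|^{J+1}).$$

*Proof.* Write $[y^j]$ for a Taylor coefficient at $0$. We show that the vectors $\big([y^j]f(b+P(y))\big)_{j=1}^J$, for $b\in B$ and $P\in\mathcal P$, generate $\mathbb R^J$ as a convex cone. If they do not, some $\nu\neq0$ has nonnegative inner product with all of them.

Let $j$ be the least index with $\nu_j\ne0$. Replace $P(y)$ by $P(sy)$, divide by $s^j$, and let $s\downarrow0$. This gives
$$\nu_j\,[y^j]f(b+P(y))\ge0\qquad\text{for all }b\in B,\ P\in\mathcal P.\tag{2}$$

Since $j<\mathrm{lcm}(1,\dots,r)$, some $\rho\le r$ does not divide $j$. Write $j=\rho(k-1)+i$ with $1\le i<\rho$, so that $1\le k\le J$. Take $P=s(y^\rho\pm y^i)$ with $s>0$ small. For $n<k$, the degree of $P^n$ is less than $j$. Also $[y^j]P^k=\pm ks^k$. Hence
$$[y^j]f(b_k+P(y))=\pm\frac{f^{(k)}(b_k)}{(k-1)!}\,s^k+O(s^{k+1}).$$
This takes both signs, contradicting (2). ∎

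### A.2 Hypotheses and features

Let $\mathbb F$ be the field with $q$ elements, and let $\mathcal C=\mathbb F^{m\times m}$. Then $|\mathcal C|=q^J$. For $v\in\mathcal C$, define
$$x_v(c)=\Pr_{t\in\mathbb F^m}[ct=vt]=q^{-\operatorname{rank}(c-v)},\qquad y_v=x_v(1-x_v).$$

The coordinates of $\mathbf e(c)$ are indexed by $0\le j\le W$ and $t_1,\omega_1,\dots,t_j,\omega_j\in\mathbb F^m$. Their values are
$$(W+1)^{-1/2}q^{-mj/2}\,\mathbf 1\{ct_i=\omega_i\text{ for all }i\le j\}.$$
This is a unit vector with at most $2D$ coordinates.

Call a function *$U$-local* if it depends only on the restriction of $c$ to the subspace $U\subseteq\mathbb F^m$. Let $\|g\|_{\rm loc}$ be the minimum of $\sum_U\|g_U\|_\infty$ over all decompositions $g=\sum_Ug_U$ in which $g_U$ is $U$-local and $\dim U\le W$. There are at most $q^{mW}=\sqrt D$ such subspaces, and $\|g\|_\infty\le\|g\|_{\rm loc}$. Also $\|x_v\|_{\rm loc}\le 1$. We need three further facts.

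**(F1)** *A product of $j\le W$ functions $x_{v_1},\dots,x_{v_j}$ has $\|\cdot\|_{\mathbf e}\le\sqrt{W+1}$.* Put weight $\sqrt{W+1}\,q^{-mj/2}$ on the $q^{mj}$ coordinates of order $j$ that have $\omega_i=v_it_i$ for all $i$.

**(F2)** *We have $\|g\|_{\mathbf e}\le\sqrt{(W+1)D}\,\|g\|_{\rm loc}$.* To represent $g_U$, fix a basis $t_1,\dots,t_j$ of $U$. Use the $q^{mj}$ coordinates with these $t_i$, each with weight at most $\sqrt{W+1}\,q^{mj/2}\|g_U\|_\infty$ in absolute value.

**(F3)** *A product of $j\le r$ functions $y_{v_1},\dots,y_{v_j}$ has $\|\cdot\|_{\rm loc}\le q^{-j}$.* Indeed,
$$y_v(c)=\mathbb E_{t,t'}\Pr_{a\in\mathbb F}\big[(c-v)(t+at')=0,\ (c-v)t'\ne0\big].$$
The inner probability is local to $\mathrm{span}(t,t')$. It is at most $1/q$, because at most one $a$ qualifies. Multiplying these representations proves the claim.

### A.3 Guessing with two actions

A *max-tree* is a binary tree labelled by functions on $\mathcal C$, in which each inner label is the pointwise maximum of the labels of its children. Adding one fixed function to all labels preserves this property. We can therefore work on one summand of a label at a time.

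For a summand $g\ge0$ and a bit $\chi(c)$, *asking $\chi$ on $g$* creates two children in which $g$ is replaced by $g\mathbf 1\{\chi=0\}$ and $g\mathbf 1\{\chi=1\}$. A vector in $\mathbb F^m$ is asked one bit at a time.

**Lemma 2.** Let $g$ be $U$-local, with $\dim U\le W$ and $0\le g\le\alpha$. There is a max-tree of depth $m^2\log_2q$ with root $g$ in which every leaf has the form
$$\alpha'x_v-h,\qquad 0\le\alpha'\le\alpha,\quad\|h\|_{\rm loc}\le(m+1)\alpha/q.$$
Every label in the tree has $\|\cdot\|_{\rm loc}\le2\alpha$.

*Proof.* Choose a basis $t_1,\dots,t_m$ of $\mathbb F^m$ whose first $j$ vectors span $U$. We ask $ct_1,\dots,ct_m$ in order. The answers define a matrix $v$. Put
$$X_i(c)=\Pr_{t\in\mathrm{span}(t_1,\dots,t_i)}[ct=vt].$$
This depends only on the first $i$ answers, and $X_m=x_v$.

Ask the first $j$ vectors on $g$. The result is $\alpha'\mathbf 1\{c=v\text{ on }U\}$ for some $\alpha'\in[0,\alpha]$. This equals $\alpha'(X_j-h_j)$, where $h_j$ is $U$-local with values in $[0,1/q]$.

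For $i=j,\dots,m-1$, ask $ct_{i+1}$ on the summand $\alpha'X_i$. We have $X_i\mathbf 1\{ct_{i+1}=vt_{i+1}\}=X_{i+1}-h_{i+1}$, where
$$h_{i+1}=\mathbb E_{t\in\mathrm{span}(t_1,\dots,t_i)}\Big[\Pr_{a\in\mathbb F}[(c-v)(t+at_{i+1})=0]-\mathbf 1\{(c-v)t=(c-v)t_{i+1}=0\}\Big].$$
The bracket is local to $\mathrm{span}(t,t_{i+1})$ and lies in $[0,1/q]$. Thus $\|h_{i+1}\|_{\rm loc}\le1/q$, and we take $h=\alpha'\sum_ih_i$.

At every node, the summand being worked on has local norm at most $\alpha$. The other summands contribute at most $(m+1)\alpha/q\le\alpha$. ∎

**Lemma 3.** Let $\|z\|_{\rm loc}\le1/q$. There is a max-tree of depth at most $D^2$ with root $z$ in which every leaf has the form
$$-\alpha+\sum_{v\in S}\alpha_vx_v+h,$$
where
$$\tfrac1q\le\alpha\le\tfrac2q,\qquad\alpha_v\ge0,\qquad\sum_v\alpha_v\le\tfrac4q,\qquad|S|\le D^2,\qquad\|h\|_\infty=O(q^{-J}).$$
Every label in the tree has $\|\cdot\|_{\mathbf e}\le\|z\|_{\mathbf e}+O(1/q)$.

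*Proof.* We first describe one *pass* over a function $g$ with $\|g\|_{\rm loc}\le a$. Decompose $g=\sum_Ug_U$, and choose $a_U\ge\|g_U\|_\infty$ with $\sum_Ua_U=a$. Then $g=-a+\sum_U(g_U+a_U)$, and $0\le g_U+a_U\le2a_U$. Apply Lemma 2 to these summands in turn. The outcome is the sum of three parts:

- the constant $-a$;
- a nonnegative combination of at most $\sqrt D$ functions $x_v$, of total weight at most $2a$;
- a remainder of local norm at most $\eta a$, where $\eta=2(m+1)/q\le1/2$.

During the pass, all labels have local norm at most $5a$.

Make $J$ passes, each over the remainder of the previous one, using the bounds $a,\eta a,\eta^2a,\dots$. This leaves a constant in $[-2a,-a]$, a combination of total weight at most $4a$, and a remainder of local norm at most $\eta^Ja$. All labels along the way have local norm at most $10a$.

Finally, write $z$ as the sum of $D$ copies of $z/D$. Process the copies one after another, each with $J$ passes and $a=1/(qD)$. The leaves have the stated form. Lemma 2 is used at most $JD^{3/2}$ times on any path, which gives the bounds on the depth and on $|S|$ for large $q$.

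To bound the norms, note that any label is a sum of four parts.

- The untouched copies have $\|\cdot\|_{\mathbf e}\le\|z\|_{\mathbf e}$.
- The constants and functions $x_v$ from finished copies contribute $O(1/q)$, by (F1).
- The remainders of finished copies contribute $O(\sqrt D\,q^{-J-1})=O(1/q)$, by (F2).
- The copy in progress contributes $O(\sqrt D/(qD))$, by (F2). ∎

### A.4 The design

A *round* begins at a state with label $b+z$, where
$$b\in B,\qquad\|z\|_{\rm loc}\le1/q,\qquad\|z\|_{\mathbf e}\le(1-\beta)/2.\tag{3}$$
The agent walks deterministically down the tree of Lemma 3, with $b$ added to every label. For large $q$, these functions are labels in the sense of Section 3. At a leaf, both actions are splitting pairs that carry the leaf's label
$$z^{\rm leaf}=b'+\sum_{v\in S}\alpha_vx_v+h,\qquad b'=b-\alpha.$$

To define the successors, consider $c\notin S$. Then $x_v(c)\le1/q$ for all $v\in S$, so $x_v=G(y_v)$ at $c$. Expand $G$ at $0$ and $f$ at $b'$ to order $J$, and discard monomials of degree greater than $J$. Since $0\le y_v\le1/q$ and $\sum_v\alpha_v\le4/q$, we obtain
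$$f(z^{\rm leaf})-f(b')=R\big((y_v)_{v\in S}\big)+O(q^{-J})\qquad\text{outside }S.$$
Here $R$ is a polynomial of degree at most $J$, with no constant term and with coefficient $\ell_1$-norm $O(1/q)$.

Apply the polarization identity to each monomial of $R$:
$$y_{v_1}\cdots y_{v_j}=\frac{j^j}{j!}\,\mathbb E_{\epsilon\in\{\pm1\}^j}\big[\epsilon_1\cdots\epsilon_j\,Y_\epsilon^j\big],\qquad Y_\epsilon=\frac1j\sum_{i=1}^j\epsilon_iy_{v_i}.$$
Then apply Lemma 1 to each resulting term $\pm Y_\epsilon^j$, noting that $|Y_\epsilon|\le1/q$. This yields weights $w_l\ge0$, of total $w=O(1/q)$, such that
$$f(z^{\rm leaf})-f(b')=\sum_lw_l\big[f(b^{(l)}+P_l(Y_l))-f(b^{(l)})\big]+O(q^{-J})\qquad\text{outside }S.\tag{4}$$

Give the splitting pair successors with labels $b^{(l)}+P_l(Y_l)$ and weights $w_l$. By (F3), $\|P_l(Y_l)\|_{\rm loc}\le\lambda/q\le 1/q$. By (F1), $\|P_l(Y_l)\|_{\mathbf e}\le\lambda2^r\sqrt{W+1}=(1-\beta)/2$. So each successor satisfies (3) and can begin a new round.

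Define $p_0$ by formula (1), with $z^{\rm leaf}$ replaced by $b'$ and each successor label replaced by $b^{(l)}$. Then $p_0$ and every $p_c$, including those with $c\in S$, equal
$$\frac{f(b)-f(\beta_-)}{f(\beta_+)-f(\beta_-)}+O(1/q).$$
They therefore lie in $[0,1-w]$ for large $q$. By (4), the leak is $O(q^{-J})+|S|/|\mathcal C|=O(D^2q^{-J})$.

Start from the constant label $b_1$, with $z=0$, and use this rule for $J$ rounds. In round $J+1$, give the splitting pairs no successors. That round is reached with probability $O(q^{-J})$. The expected total leak of an episode is thus $\tau=O(D^2q^{-J})$, and a horizon of $D^3$ suffices.

In the first round, for $c\notin S$,
$$z^{\rm leaf}(c)\le b_1-1/q+4/q^2+O(q^{-J})\le b_1-1/(2q).$$
Proposition 2 therefore applies to every $\varepsilon\le\kappa/(4q)$.

Given a large $d$, let $q$ be the largest power of two with $3q^{4r^3}\le d$. Pad the features with zeros, and extend the absorbing states to horizon $d^3$. Since $1/d\le\kappa/(4q)$,
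$$N_f^{\rm bin}(d,d^3,1/d)=\Omega\big(q^{r^4-8r^3}\big)=\Omega\big(d^{\,r/4-2}\big).$$
As $r$ can be arbitrarily large, Theorem 1(b) follows. ∎

## Appendix B. Proofs of the other lower bounds

### B.1 The lower bound in Theorem 2

Let $\sigma_j(b)=\sigma^{(j)}(b)/j!$. Since $|\sigma|\le1$ on the strip $|\mathrm{Im}\,z|\le\pi/2$, Cauchy's estimate gives $|\sigma_j(b)|\le(2/\pi)^j\le1$ for real $b$.

**Lemma 4.** For $b_*=\pi^{-J-2}/(J+2)$ and $1\le j\le J$, we have $|\sigma_j(b_*)|\ge e^{-O(J)}$.

*Proof.* The expansion $\sigma(z)=\frac12+\sum_{k\ge1\text{ odd}}2z/(z^2+\pi^2k^2)$ shows that $|\sigma_j(0)|\ge2\pi^{-j-1}$ for odd $j$, and that $\sigma_j(0)=0$ for even $j\ge2$. Also $\sigma_j'=(j+1)\sigma_{j+1}$.

For odd $j$, it follows that $|\sigma_j(b_*)|\ge2\pi^{-j-1}-(j+1)b_*\ge\pi^{-J-1}$. For even $j$, Taylor's theorem gives
$$|\sigma_j(b_*)|\ge(j+1)b_*\big[2\pi^{-j-2}-(j+2)b_*/2\big]\ge b_*\pi^{-J-2}.\qquad∎$$

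**Hypotheses.** Let $D=\lfloor\sqrt{d/3}\rfloor$ and $\gamma=D^{-1/4}$. By Hoeffding's inequality and a union bound, there is a set $\mathcal C\subset\{\pm D^{-1/2}\}^D$ of $\lfloor e^{\sqrt D/4}\rfloor$ vectors whose pairwise inner products are at most $\gamma$ in absolute value.

Take $\mathbf e(c)=(c,c\otimes c)/\sqrt2$, $\beta_\pm=\pm1/2$ and $\mathcal A=\mathcal C$. Put $x_v(c)=\langle v,c\rangle$ and $y_v=x_v(1-x_v)$. Then $\|x_v\|_{\mathbf e}\le\sqrt2$ and $\|y_v\|_{\mathbf e}\le2$. Moreover, $|y_v|\le2\gamma$ on all of $\mathcal C$.

**Actions.** Each non-absorbing state has a label $b+g$ and a radius $\alpha\ge\|g\|_\infty$. The initial state has label $0$ and radius $\alpha_0=\max\{\gamma,12\varepsilon\}$, which we may assume is below a small absolute constant. All other states have radius $\gamma$.

Action $v$ has label $b'+ax_v$, where $b'=b-2\alpha$ and $a=g(v)+2\alpha\in[\alpha,3\alpha]$. At $c=v$, this equals $b+g(c)$. At $c\ne v$, it is at most $b-2\alpha+3\alpha\gamma\le b-\alpha\le b+g(c)$. So the maximum condition holds. Since $\sigma'\ge1/6$ on $[-1,1]$, a wrong first action loses at least $2\varepsilon$.

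**Successors.** Every such pair is splitting. Define $\Psi(y)=\sigma(b'+aG(y))-\sigma(b')$. On the disc $|y|<1/4$, we have $|G|\le1/2$, so $\Psi$ is analytic and $|\Psi|\le a$. Its Taylor coefficients therefore satisfy $|\Psi_j|\le a4^j$.

Let $\lambda_i=i/(4J)$ for $0\le i\le J$. Let $L_{ij}$ be the coefficient of $\lambda^j$ in the $i$th Lagrange basis polynomial for these nodes. Then $\sum_iL_{ij}\lambda_i^n=\mathbf 1\{n=j\}$ for $0\le n\le J$, and
$$\sum_{i,j}|L_{ij}|\le\sum_i\frac{(5J)^J}{i!\,(J-i)!}\le(10e)^J.$$
Put $\omega_i=\sum_{j=1}^J\Psi_jL_{ij}/\sigma_j(b_*)$. The function
$$\sum_i\omega_i\big[\sigma(b_*+\lambda_iy)-\sigma(b_*)\big]$$
agrees with $\Psi$ through order $J$. By Lemma 4, $w:=\sum_i|\omega_i|\le\alpha e^{C_1J}$ for an absolute constant $C_1$.

Successor $i$ receives weight $|\omega_i|$ and label $\mathrm{sign}(\omega_i)(b_*+\lambda_iy_v)$. The identity $\sigma(-z)=1-\sigma(z)$ accounts for the signs.

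Choose $J=\lfloor c_1\min\{H,\log(1/\alpha_0)\}\rfloor$, with $c_1$ small enough that $e^{C_1J}\le\alpha_0^{-1/2}$ and $J+2\le H$. We may assume $J\ge2$. Then $w\le\sqrt{\alpha_0}$ at the first step, and $w\le\sqrt\gamma$ afterwards. Pairs at step $J+1$ have no successors.

**Leak.** Define $p_0$ by setting $x_v=y_v=0$ in (1). All action labels lie in $[-1/4,1/4]$ and $w$ is small, so $p_0$ and all $p_c$ lie in $[0,1-w]$.

For $c\ne v$ we have $x_v=G(y_v)$. In the first $J$ steps, the Taylor remainders therefore give $|p_c-p_0|=O((8\gamma)^{J+1})$. Hence
$$\tau=O\big(J(8\gamma)^{J+1}+J/|\mathcal C|+\gamma^{(J-1)/2}\big)=d^{-\Omega(J)}.$$
Proposition 2 completes the proof. ∎

### B.2 Proof of Theorem 3

For (a), choose a smooth $f$ with $f(0)=1/2$ and $1/8\le f'\le1/2$, such that $f'=1/8$ on $[-1,-1/400]$ and $f'=1/2$ on $[1/400,1]$. Set $\rho=1$. For (b), set $\rho=3/4$.

In both cases, let $\mathcal C=\{\pm1\}^D$, $\mathbf e(c)=c/\sqrt D$, $\beta_\pm=\pm1/2$ and $x_v(c)=\langle v,c\rangle/D$. Put $\nu_i=\rho^{i-1}/200$.

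There are $D$ rounds. Round $i$ starts with label $\nu_i(1+u_i)$, where $u_1=0$. At its $j$th step, the agent chooses $v_j\in\{\pm1\}$, and $2\nu_i(1-v_jc_j)/D$ is subtracted from the label. This quantity is nonnegative and vanishes for $v_j=c_j$, so the maximum condition holds. After $D$ steps, the label is
$$z=\nu_i(-1+u_i+2x_v).$$
A splitting pair with this label follows. For $i<D$, it has one successor, of weight $1/2$, with label
$$z'=\nu_{i+1}(1+u_{i+1}),\qquad u_{i+1}=\frac{u_i+2x_v}{2\rho}.$$
For $i=D$, it has none. Define $p_0$ by replacing $z$ with $-\nu_i$ and $z'$ with $\nu_{i+1}$ in (1).

By induction, $\|u_i\|_{\mathbf e}\le4$. So all these functions are labels, with $|z|\le7/200$ and $|z'|\le5/200$. It follows that $|f(z)-f(z')/2-1/4|<1/32$. Since $|f(\pm1/2)-1/2|\ge1/16$, condition (1) holds for $i<D$. It holds for $i=D$ because $|z|\le1/2$. The same estimates apply to $p_0$.

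Fix a splitting pair in a round $i<D$. Call $c$ *typical* if $|x_v(c)|\le1/12$ for every word $v$ spelled on the path to that pair. By Hoeffding's inequality, all but a $2De^{-D/288}$ fraction of the hypotheses are typical.

For typical $c$, induction gives $|u_i|,|u_{i+1}|\le1/3$. Hence $z\le-\nu_i/2$ and $z'\ge\nu_{i+1}/2$, and both points lie where $f$ is affine. Therefore
$$f(z)-\tfrac12f(z')=f(-\nu_i)-\tfrac12f(\nu_{i+1})+\tfrac18\nu_i(u_i+2x_v)-\tfrac14\nu_{i+1}u_{i+1}.$$
The last two terms cancel, so $p_c=p_0$. The leak is at most $2De^{-D/288}$.

In case (a), the last round is reached with probability $2^{1-D}$. In case (b), its pairs have leak $O(\nu_D)=O((3/4)^D)$. In both cases the first round loses at least $\nu_1/8=2\varepsilon_0$ for typical $c$. So Proposition 2 applies with $\tau=e^{-\Omega(D)}$, to episodes in (a) and to queries in (b).

The design has dimension $D+1$ and horizon $D(D+1)+1$. Take $D=\Theta(\min\{d,\sqrt H\})$. ∎

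## Appendix C. Proofs of the upper bounds

We write $\|\cdot\|_*$ for the trace norm.

**Lemma 5.** Let $0<\alpha\le\Gamma$ and $R\ge1$, and let $T=\lceil C_0R\log(2R\Gamma/\alpha)\rceil$ for a large absolute constant $C_0$. There is no $T\times T$ matrix $A$ with entries in $[-\Gamma,\Gamma]$ such that:

- $A_{tt}\ge\alpha$ for all $t$;
- $|A_{it}|\le\alpha/(8\sqrt T)$ for all $i<t$;
- $\|A-L\|_*\le\alpha T/8$ for some matrix $L$ of rank at most $R$.

*Proof.* Let $A'$ be $A$ with its entries above the diagonal set to zero. Then $\|A-A'\|_*\le\sqrt T\|A-A'\|_F\le\alpha T/8$. So the singular values of $A'$ beyond the first $R$ sum to at most $\alpha T/4$. Since $T\ge2R$, their mean is at most $\alpha/2$. Every singular value is at most $T\Gamma$. By the AM–GM inequality,
$$\alpha^T\le\det A'\le(T\Gamma)^R(\alpha/2)^{T-R}.$$
Hence $2^{T/2}\le(T\Gamma/\alpha)^R$, contrary to the choice of $T$. ∎

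Let $F^\star(o)$ be the optimal value of an item, with $F^\star(\text{start})=V^\star$. For rollouts from $o$ under any policy, the Bellman equations give
$$\mathbb E\,\mathrm{val}(\vartheta^\star)=F^\star(o),\qquad\mathbb E\,\mathrm{res}(\vartheta^\star)=0.\tag{5}$$
For $\vartheta\in\Theta_0$ and rollouts of $\pi_\vartheta$, the residuals telescope:
$$\mathrm{val}(\vartheta)-\mathrm{res}(\vartheta)=\text{the total reward of the rollout}.\tag{6}$$

### C.1 Theorem 1(a) and the upper bound in Theorem 2

Suppose that $f(z)=\sum_ja_jz^j$ on $I_f$, and choose $k$ with $2H\sum_{j>k}|a_j|\le\varepsilon/32$. For a polynomial, its degree will do. For the logistic link, $|a_j|\le(2/\pi)^j$, so $k=O(\log(H/\varepsilon))$ suffices.

Take $T$ from Lemma 5 with $R=2H(d+1)^k+1$, $\alpha=\varepsilon/4$ and $\Gamma=2H$. Run Certify(start) *without step 3*, using $\delta=\varepsilon$ and $\zeta=\alpha/(16\sqrt T)$. This requires no resets. By Lemma 6 in Appendix D, with $n=\mathrm{poly}(d,H,1/\zeta)$, all estimates in the first $T$ iterations are uniformly $\zeta$-accurate with probability at least $2/3$.

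On that event, $\vartheta^\star$ survives, by (5). If the procedure stops, then (6) and optimism show that its policy has value at least $V^\star-\varepsilon/2-3\zeta\ge V^\star-\varepsilon$.

Suppose instead that it selects $\vartheta^{(1)},\dots,\vartheta^{(T)}$ without stopping. Let $A_{it}$ be the expectation of $\mathrm{res}(\vartheta^{(t)})$ under the $i$th policy. Then $A_{tt}\ge\alpha$, and $|A_{it}|\le2\zeta$ for $i<t$.

Apart from a rank-one reward term, $A$ is a signed sum over at most $2H$ levels $\ell$ of matrices with entries
$$\sum_ja_j\big\langle\mathbb E_i[\xi_\ell^{\otimes j}],(\vartheta^{(t)}_\ell)^{\otimes j}\big\rangle.$$
Here $\xi_\ell$ is the feature of the item visited at level $\ell$. The $j$th term has rank at most $d^j$. Its trace norm is at most $|a_j|T$, because it is $a_j$ times a product of two matrices of Frobenius norm at most $\sqrt T$. Truncating at degree $k$ contradicts Lemma 5. So at most $2nT$ episodes are used. ∎

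### C.2 Proof of Theorem 4

Let $\delta\le\min\{\varepsilon,1\}$ be fixed below. Take $T$ from Lemma 5 with $R=2Hd$, $\alpha=\delta/4$ and $\Gamma=4H(1+K)$. Set $\zeta=\delta/(96\sqrt T)$. An *iteration* is one execution of steps 1 and 2. Assume for now that all estimates are uniformly $\zeta$-accurate.

**Correctness.** We show by induction that $\vartheta^\star$ stays in $\Theta$. Step 4 keeps it, by (5). At step 5, optimism gives $\widehat{\mathrm{val}}(\vartheta)\ge F^\star(o)-\zeta$. By (6), the expected return of $\pi_\vartheta$ from $o$ is at least $\widehat{\mathrm{val}}(\vartheta)-\delta/2-2\zeta$. That return is at most $F^\star(o)$.

So $|\widehat{\mathrm{val}}(\vartheta)-F^\star(o)|\le\delta$, and $\vartheta^\star$ is kept. The same inequalities show that $\pi_\vartheta$ is $\delta$-optimal from $o$. In particular, the output is $\varepsilon$-optimal.

**Number of calls.** During a call at level $\ell$, nested calls occur only at higher levels, so $\Lambda_\ell$ does not change. The item is thus still uncovered when its feature is added, and $\det\Lambda_\ell$ at least doubles. After $L$ additions,
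$$2^L\le\big(1+L/(d\delta^2)\big)^d.$$
Hence at most $L_0=O(d\log(2/\delta))$ calls are completed at each level. At most one more is pending.

**Agreement on covered items.** Let $\vartheta\in\Theta$ and $\Delta=\vartheta-\vartheta^\star$. Every certified item $o$ of level $\ell$ satisfies $|\langle\xi(o),\Delta_\ell\rangle|\le2\delta/\kappa$. Therefore
$$\|\Delta_\ell\|^2_{\Lambda_\ell}\le\eta^2:=4\delta^2(1+L_0/\kappa^2).$$
By Cauchy–Schwarz, $|\langle\xi(o),\Delta_\ell\rangle|\le\eta$ on every covered item of that level.

**Number of eliminations.** Index the eliminations in step 4, across all calls, in time order. Let $\widehat{\mathrm{res}}_i$ and $\vartheta^{(i)}$ be the statistic and the selected parameter at the $i$th one. Put $X_i=\nabla\widehat{\mathrm{res}}_i(\vartheta^\star)\in\mathbb R^{2Hd}$.

Every item appearing in $\widehat{\mathrm{res}}_i$ was covered at that time, and $\Theta$ only shrinks. For $t\ge i$, Taylor's theorem therefore gives
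$$\big|\widehat{\mathrm{res}}_i(\vartheta^{(t)})-\widehat{\mathrm{res}}_i(\vartheta^\star)-\langle X_i,\vartheta^{(t)}-\vartheta^\star\rangle\big|\le HM\eta^2.$$
Choose $\delta$ so that $HM\eta^2\le\zeta$. Up to logarithms, the left side is quadratic in $\delta$ and the right side is linear. So this can be done with
$$1/\delta=\tilde O\big(1/\varepsilon+(1+M)(Hd)^{3/2}/\kappa^2\big).$$

The matrix $A_{it}=\langle X_i,\vartheta^{(t)}-\vartheta^\star\rangle$ has rank at most $2Hd$, and its entries are at most $4HK$ in absolute value. It satisfies $A_{tt}\ge\delta/2-2\zeta\ge\alpha$. For $i<t$, it satisfies $|A_{it}|\le3\zeta=\alpha/(8\sqrt T)$. By Lemma 5, fewer than $T$ eliminations occur.

**Wrapping up.** Each iteration starts a call, completes a call, or performs an elimination. So there are at most $I=O(HL_0+T)=\tilde O(Hd)$ iterations.

Apply Lemma 6 conditionally to each fresh batch in the first $I+1$ iterations. With $n=\tilde O(H^3d/\zeta^2)=\tilde O(H^4d^2/\delta^2)$, all these batches are accurate with probability at least $1-p$. On that event, the argument above shows that the algorithm stops within $I$ iterations. It uses at most $2nHI=\tilde O(H^6d^3/\delta^2)$ transitions. ∎

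## Appendix D. Tail inequalities

Hoeffding's inequality states that the mean of $n$ independent variables in $[-b,b]$ deviates from its expectation by more than $t$ with probability at most $2e^{-nt^2/(2b^2)}$.

**Lemma 6.** Fix an item and a policy, and let $0<\zeta,p\le1/2$. Suppose that
$$n\ge C H^2\zeta^{-2}\big(Hd\log(H(1+K)/\zeta)+\log(1/p)\big)$$
for a large absolute constant $C$. Then, with probability at least $1-p$, both $\widehat{\mathrm{val}}$ and $\widehat{\mathrm{res}}$ are within $\zeta$ of their expectations throughout $\mathbb B_d^{2H}$.

*Proof.* Both statistics are bounded by $3H$ and are $2HK$-Lipschitz in the norm $\max_\ell\|\vartheta_\ell\|_2$. Take a net of radius $\zeta/(8HK)$ in this norm, with at most $(1+16HK/\zeta)^{2Hd}$ points. Apply Hoeffding's inequality at accuracy $\zeta/2$ to each point, and take a union bound. ∎
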